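# Equilibrium Programming: A Short Convergence Proof for Proximal Methods with Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract** — A short proof is given of Antipin's convergence theorem for the explicit prediction proximal method for finite-dimensional equilibrium problems with convex functional constraints. As in the original, a Lagrange multiplier is assumed to exist, the objective function is convex and lower semicontinuous in its second argument and skew-symmetric with respect to the solutions, and the data satisfy Lipschitz-type conditions. The method is written as two proximal steps in the primal–dual space. One inequality then gives both the monotonicity of the primal–dual process and the optimality of its limit, and the bound on the step increases by a factor of $\sqrt2$. The same argument covers two implicit methods when the objective function is continuous in its first argument.

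## 1. FORMULATION OF THE PROBLEM

We seek a point $v^*$ such that

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(w)\le0,\ w\in\Omega\}.\tag{1.1}$$

Throughout, $\Omega\subseteq\mathbb R^d$ is closed and convex. The functions $\Phi(v,\cdot)$, $v\in\Omega$, and the $m$ components of $g$ are finite, convex, and lower semicontinuous on $\Omega$. (In [1, Section 4] they are taken to be subdifferentiable, which implies lower semicontinuity.) The set of solutions is denoted by $\Omega^*$.

Put $L(v,w,p)=\Phi(v,w)+\langle p,g(w)\rangle$, and give $Z=\Omega\times\mathbb R^m_+$ the Euclidean norm. Let $Z^*$ consist of the pairs $(v^*,p^*)\in Z$ for which

$$L(v^*,v^*,q)\le L(v^*,v^*,p^*)\le L(v^*,w,p^*)\qquad\forall(w,q)\in Z.\tag{1.2}$$

The left inequality gives $g(v^*)\le0$ and $\langle p^*,g(v^*)\rangle=0$, and the right one then gives $v^*\in\Omega^*$. We use the following conditions.

**(A)** The set $Z^*$ is nonempty; that is, some solution has a Lagrange multiplier.

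**(B)** For all $v^*\in\Omega^*$ and $w\in\Omega$,

$$\Phi(w,w)-\Phi(w,v^*)-\Phi(v^*,w)+\Phi(v^*,v^*)\ge0.$$

**(C)** For all $u,u',w,w'\in\Omega$,

$$\big|[\Phi(u,w)-\Phi(u',w)]-[\Phi(u,w')-\Phi(u',w')]\big|\le K_\Phi|u-u'|\,|w-w'|,\tag{1.3}$$

$$|g(u)-g(u')|\le K_g|u-u'|.\tag{1.4}$$

Antipin's explicit method [1, (6.1)] starts from $(v^0,p^0)\in Z$ and computes

$$\begin{aligned}
\bar p^n&=\pi_+(p^n+\alpha g(v^n)),\\
\bar u^n&=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha L(v^n,w,\bar p^n)\mid w\in\Omega\},\\
v^{n+1}&=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha L(\bar u^n,w,\bar p^n)\mid w\in\Omega\},\\
p^{n+1}&=\pi_+(p^n+\alpha g(\bar u^n)),
\end{aligned}\tag{1.5}$$

where $\pi_+$ is the projection onto $\mathbb R^m_+$. Put $K=(K_\Phi^2+K_g^2)^{1/2}$. The main theorem of [1], Theorem 3, establishes monotone convergence of (1.5) under (A)–(C) when $0<\alpha<1/(\sqrt2K)$ and $\Phi$ is continuous in $v$. Condition (A) enters there through formula (4.2) and is not repeated in the statement, and the monotonicity proved is that of the pair $(v^n,p^n)$. Section 3 shows that the theorem must be read in this way. We prove it for $0<\alpha<1/K$, without assuming continuity in $v$.

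The proof in [1] works with four variational inequalities. It first bounds the distances between predicted and corrected points, then derives separate primal and dual estimates, and finally joins them by complementary slackness. The simplification here comes from one observation. The predictor $(\bar u^n,\bar p^n)$ is a single proximal step on $Z$, provided that its objective function is evaluated at the mixed point $(v^n,\bar p^n)$. Predictor and corrector then contain the same term $\langle\bar p^n,g(w)\rangle$, which cancels when they are compared.

The remaining tools are known. Adding the optimality conditions of a predictor and a corrector goes back to Korpelevich [2]. For equilibrium problems this was done by Flåm and Antipin [3] and by Quoc, Muu, and Nguyen [4]. The form with a free comparison point is Nemirovski's [5, Lemma 3.1]; see also [6, Proposition 1]. Without functional constraints, our estimate reduces to this standard one. The primal–dual function of Section 2 is used by Iusem and Nasri [7] for augmented Lagrangian methods. The standard extragradient scheme for that function has $p^n$ in place of $\bar p^n$ in the second line of (1.5), so its convergence theorem concerns a different sequence.

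Prediction of the multiplier also appears in the Chen–Teboulle method [8], whose analysis was shortened in [9, 10] for optimization under linear equality constraints. Antipin continued the study of the equilibrium case in [11]. We have not consulted the full text of that paper, and our comparison of proofs is with [1].

## 2. SKEW-SYMMETRY IN THE PRIMAL–DUAL SPACE

For $y=(u,r)$ and $x=(w,q)$ in $Z$, define

$$H(y,x)=L(u,w,r)-L(u,u,q)=\Phi(u,w)-\Phi(u,u)+\langle r,g(w)\rangle-\langle q,g(u)\rangle.$$

This function is convex in $x$, and $H(y,y)=0$.

**Property 1.** *A point $y\in Z$ belongs to $Z^*$ if and only if $H(y,x)\ge0$ for all $x\in Z$. Under* (B),

$$H(x,z^*)\le0\qquad\forall x\in Z,\quad\forall z^*\in Z^*.\tag{2.1}$$

The first assertion restates (1.2); to recover its two halves, take $w=u$ and $q=r$ in turn. In the sum $H(x,z^*)+H(z^*,x)$ the terms with $g$ cancel, and what remains is nonpositive by (B). Since $H(z^*,x)\ge0$, this gives (2.1).

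**Property 2.** *Under* (1.3), *the function $H(\cdot,x)$ is upper semicontinuous on $Z$.*

The terms with $g$ are upper semicontinuous in $(u,r)$ because $q\ge0$. For the others, (1.3) gives

$$\Phi(u,w)-\Phi(u,u)\le\Phi(u',w)-\Phi(u',u)+K_\Phi|u-u'|\,|u-w|.$$

As $u\to u'$, the upper limit of the right-hand side is at most $\Phi(u',w)-\Phi(u',u')$.

For a convex function $f$ on $Z$, let $P_zf$ denote the minimum point of $\varphi(x)=2\alpha f(x)+|x-z|^2$ on $Z$. We need the usual quadratic growth inequality: if $b=P_zf$, then

$$2\alpha f(x)+|x-z|^2\ge2\alpha f(b)+|b-z|^2+|x-b|^2\qquad\forall x\in Z.\tag{2.2}$$

Indeed, for $0<\lambda<1$,

$$\varphi(b)\le\varphi(b+\lambda(x-b))\le(1-\lambda)\varphi(b)+\lambda\varphi(x)-\lambda(1-\lambda)|x-b|^2.$$

Subtract $\varphi(b)$, divide by $\lambda$, and let $\lambda\to0$.

## 3. EXAMPLES

These examples explain the form of the theorem and are not used in its proof. All three satisfy (B) and (C).

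**1. Monotonicity concerns the pair.** Let $\Omega=\mathbb R$, $\Phi(v,w)=-w$, and $g(w)=w$. The only solution is $v^*=0$, with $p^*=1$. From $v^0=p^0=0$, method (1.5) gives $v^1=\alpha$. Thus $|v^n-v^*|$ alone may increase.

**2. The bound on the step.** Let $\Omega=\mathbb R$, $\Phi(v,w)=vw$, and $g\equiv0$. Then $K=1$, $\Omega^*=\{0\}$, and $v^{n+1}=(1-\alpha+\alpha^2)v^n$. Thus the condition $\alpha K<1$ cannot in general be relaxed to $\alpha K\le1$.

**3. A problem without multipliers.** Let $\Omega=\mathbb R^2$, $w=(\xi,\eta)$, $\Phi(v,w)=-\xi$, and $g(w)=|w|-\eta$. Then $\Omega^*$ is the ray $\xi=0$, $\eta\ge0$. Take any $\alpha>0$, $v^0=(0,1)$, and $p^0=1$, and write $v^n=(\xi_n,\eta_n)$.

Here $\bar u^n=v^{n+1}$. Since $g\ge0$, we have $\bar p^n\ge p^n\ge1$. Since $g$ is nonincreasing in $\eta$, we have $\eta_{n+1}\ge\eta_n\ge1$. So $g$ is differentiable at $v^{n+1}$, and the optimality conditions read

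$$\xi_{n+1}-\xi_n=\alpha\left(1-\frac{\bar p^n\xi_{n+1}}{|v^{n+1}|}\right),\qquad\eta_{n+1}-\eta_n=\frac{\bar p^n(p^{n+1}-p^n)}{|v^{n+1}|}.$$

Suppose that $v^n$ converges to a solution, and let $R=\sup|v^n|$. The second equation gives $p^{n+1}-p^n\le R(\eta_{n+1}-\eta_n)$, so $p^n$ and $\bar p^n$ are bounded. Since $\xi_n\to0$, the first equation gives $0=\alpha$ in the limit, a contradiction. Thus (A) cannot be replaced by $\Omega^*\ne\varnothing$.

## 4. THE EXPLICIT PREDICTION METHOD

Put $z^n=(v^n,p^n)$ and $\bar z^n=(\bar u^n,\bar p^n)$, and consider the convex functions

$$h_n=H\big((v^n,\bar p^n),\cdot\big),\qquad f_n=H(\bar z^n,\cdot).$$

Each is a function of $w$ plus a linear function of $q$. Moreover, $\pi_+(p+\alpha c)$ minimizes $|q-p|^2-2\alpha\langle q,c\rangle$ over $q\ge0$. Hence (1.5) says precisely that

$$\bar z^n=P_{z^n}h_n,\qquad z^{n+1}=P_{z^n}f_n.\tag{4.1}$$

Up to an additive constant,

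$$(f_n-h_n)(w,q)=\Phi(\bar u^n,w)-\Phi(v^n,w)-\langle q,g(\bar u^n)-g(v^n)\rangle.$$

By (C), this difference has Lipschitz constant $K_\Phi|\bar u^n-v^n|$ in $w$ and $K_g|\bar u^n-v^n|$ in $q$. By the Cauchy–Schwarz inequality,

$$f_n-h_n\ \text{ is Lipschitz on }Z\text{ with constant }K|\bar z^n-z^n|.\tag{4.2}$$

**Theorem 1.** *Under the assumptions on $\Omega$, $\Phi$, and $g$ made after* (1.1), *let* (A)–(C) *hold, and let $\alpha>0$ satisfy $\alpha K<1$. Then, for the sequence generated by* (1.5), *the distance $|z^n-z^*|$ is nonincreasing for every $z^*\in Z^*$, and $z^n$ converges to a point of $Z^*$. In particular, $v^n$ converges to a solution of* (1.1).

**Proof.** Put $\theta=\alpha K$, $s_n=|\bar z^n-z^n|$, and $t_n=|z^{n+1}-\bar z^n|$. Apply (2.2) to the corrector, replace $f_n$ by $h_n$ using (4.2) and $f_n(\bar z^n)=0$, and apply (2.2) to the predictor. For every $x\in Z$, these three steps give

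$$\begin{aligned}
2\alpha f_n(x)+|x-z^n|^2-|x-z^{n+1}|^2&\ge2\alpha f_n(z^{n+1})+|z^{n+1}-z^n|^2\\
&\ge2\alpha[h_n(z^{n+1})-h_n(\bar z^n)]+|z^{n+1}-z^n|^2-2\theta s_nt_n\\
&\ge s_n^2+t_n^2-2\theta s_nt_n.
\end{aligned}$$

Since $2s_nt_n\le s_n^2+t_n^2$, we obtain

$$|z^{n+1}-x|^2+(1-\theta)(s_n^2+t_n^2)\le|z^n-x|^2+2\alpha H(\bar z^n,x)\qquad\forall x\in Z.\tag{4.3}$$

First take $x=z^*\in Z^*$. The last term is nonpositive by (2.1), so $|z^n-z^*|$ is nonincreasing and $s_n,t_n\to0$. By (A), the sequence is therefore bounded. Along some subsequence, $z^n$, $\bar z^n$, and $z^{n+1}$ tend to a common limit $z'\in Z$.

Now let $x\in Z$ be arbitrary, and pass to the limit in (4.3) along this subsequence. The two squared distances cancel, and Property 2 gives $H(z',x)\ge0$. Hence $z'\in Z^*$ by Property 1. Consequently, $|z^n-z'|$ is nonincreasing. It tends to zero along a subsequence, so $z^n\to z'$. $\square$

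Each of the two proximal steps was used once, and no preliminary bound on $t_n$ was needed. In [1], the product $s_nt_n$ is in effect estimated through such a bound, $t_n\le\theta s_n$. This leads to the coefficient $1-2\theta^2$ and accounts for the factor $\sqrt2$ in the original restriction on the step.

## 5. THE IMPLICIT METHODS

Theorems 1 and 2 of [1] concern two implicit methods. Both update the multiplier by $p^{n+1}=\pi_+(p^n+\alpha g(v^{n+1}))$. The first determines $v^{n+1}$ from

$$v^{n+1}=\operatorname{argmin}\Big\{\tfrac12|w-v^n|^2+\alpha\Phi(v^{n+1},w)+\tfrac12|\pi_+(p^n+\alpha g(w))|^2\ \Big|\ w\in\Omega\Big\}.\tag{5.1}$$

The second uses $\bar p^n=\pi_+(p^n+\alpha g(v^n))$ and

$$v^{n+1}=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha L(v^{n+1},w,\bar p^n)\mid w\in\Omega\}.\tag{5.2}$$

**Theorem 2.** *Under the assumptions on $\Omega$, $\Phi$, and $g$ made after* (1.1), *let* (A) *and* (B) *hold, and let $\Phi(\cdot,w)$ be continuous on $\Omega$ for each $w\in\Omega$. Suppose that a sequence $z^n\in Z$ is generated either by* (5.1) *with any $\alpha>0$, or by* (5.2) *with* (1.4) *in force, $\alpha>0$, and $\alpha K_g<1$. Then the conclusions of Theorem 1 hold.*

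**Proof.** The proof of Theorem 1 used the form of the method and condition (C) only through (4.1), (4.2), and the upper semicontinuity of $H(\cdot,x)$. We verify these, again with $f_n=H(\bar z^n,\cdot)$.

For (5.2), take $\bar z^n=(v^{n+1},\bar p^n)$ and $h_n(w,q)=f_n(w,q)+\langle q,g(v^{n+1})-g(v^n)\rangle$. Then (4.1) holds, and so does (4.2) with $K_g$ in place of $K$.

For (5.1), take $\bar z^n=z^{n+1}$ and $h_n=f_n$, so that (4.2) holds with $0$ in place of $K$. Relation (4.1) is the familiar proximal interpretation of the method of multipliers [12]. To check it, note that $c\mapsto\frac12|\pi_+(p^n+\alpha c)|^2$ is nondecreasing in each coordinate and has gradient $\alpha p^{n+1}$ at $c=g(v^{n+1})$. Compare the objective in (5.1) at $v^{n+1}$ and at $v^{n+1}+\lambda(w-v^{n+1})$, and bound $\Phi$ and $g$ at the latter point by convexity. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

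$$\langle v^{n+1}-v^n,w-v^{n+1}\rangle+\alpha\big[L(v^{n+1},w,p^{n+1})-L(v^{n+1},v^{n+1},p^{n+1})\big]\ge0\qquad\forall w\in\Omega.$$

Thus $v^{n+1}$ minimizes $\frac12|w-v^n|^2+\alpha L(v^{n+1},w,p^{n+1})$ on $\Omega$, and (4.1) follows.

Finally, $H(\cdot,x)$ is upper semicontinuous if $u\mapsto\Phi(u,u)$ is lower semicontinuous. A finite function that is continuous in a parameter from a locally compact space, and convex in a variable from a relatively open convex subset of $\mathbb R^d$, is jointly continuous [13, Theorem 10.7]. So $\Phi$ is continuous on $\Omega\times\operatorname{ri}\Omega$. For $e\in\operatorname{ri}\Omega$ and $0<\lambda<1$, convexity gives

$$(1-\lambda)\Phi(u,u)\ge\Phi\big(u,(1-\lambda)u+\lambda e\big)-\lambda\Phi(u,e),$$

and the right-hand side is continuous in $u\in\Omega$. Let $u\to u'$ and then $\lambda\to0$. The lower semicontinuity of $\Phi(u',\cdot)$ yields $\liminf_{u\to u'}\Phi(u,u)\ge\Phi(u',u')$. $\square$

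## REFERENCES

1. Antipin, A.S., Equilibrium Programming: Proximal Methods, *Comput. Math. Math. Phys.*, 1997, vol. 37, no. 11, pp. 1285–1296.

2. Korpelevich, G.M., The Extragradient Method for Finding Saddle Points and Other Problems, *Ekon. Mat. Metody*, 1976, vol. 12, no. 4, pp. 747–756.

3. Flåm, S.D. and Antipin, A.S., Equilibrium Programming Using Proximal-like Algorithms, *Math. Program.*, 1997, vol. 78, no. 1, pp. 29–41.

4. Quoc, T.D., Muu, L.D., and Nguyen, V.H., Extragradient Algorithms Extended to Equilibrium Problems, *Optimization*, 2008, vol. 57, no. 6, pp. 749–776.

5. Nemirovski, A., Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems, *SIAM J. Optim.*, 2004, vol. 15, no. 1, pp. 229–251.

6. Cohen, M.B., Sidford, A., and Tian, K., Relative Lipschitzness in Extragradient Methods and a Direct Recipe for Acceleration, arXiv:2011.06572.

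7. Iusem, A.N. and Nasri, M., Augmented Lagrangian Methods for Variational Inequality Problems, *RAIRO Oper. Res.*, 2010, vol. 44, no. 1, pp. 5–25.

8. Chen, G. and Teboulle, M., A Proximal-Based Decomposition Method for Convex Minimization Problems, *Math. Program.*, 1994, vol. 64, pp. 81–101.

9. Becker, S., The Chen–Teboulle Algorithm Is the Proximal Point Algorithm, arXiv:1908.03633.

10. Ma, F., A Revisit of Chen–Teboulle's Proximal-Based Decomposition Method, arXiv:2006.11255.

11. Antipin, A.S., An Extraproximal Method for Solving Equilibrium Programming Problems and Games, *Zh. Vychisl. Mat. Mat. Fiz.*, 2005, vol. 45, no. 11, pp. 1969–1990.

12. Rockafellar, R.T., Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming, *Math. Oper. Res.*, 1976, vol. 1, no. 2, pp. 97–116.

13. Rockafellar, R.T., *Convex Analysis*, Princeton: Princeton Univ. Press, 1970.
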